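# The Cross-Entropy Method with Small Populations: Exact Runtime via Diffusion and Branching Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-entropy method repeatedly fits a probabilistic model to its own best samples. With small populations, sampling noise drives a constant fraction of the parameters to wrong extreme values. In this regime the runtime has remained undetermined even on the basic benchmark OneMax, where the known bounds differ by a polynomial factor. We determine it, including the leading constant. Suppose the method keeps $\mu$ of $\lambda$ samples, a fraction bounded away from 0 and 1, and uses learning rate $\rho$ in dimension $n$. For $\mathrm{polylog}(n)\le\mu/\rho=o(\sqrt n)$, with probability tending to one it needs $(1+o(1))\lambda n/(I\sqrt{\mu\rho})$ evaluations, where $I$ is the selection intensity. For $\mu/\rho$ of order $\sqrt n$, the constant is given by a nonlinear Wright–Fisher diffusion. The result covers the univariate marginal distribution algorithm and population-based incremental learning. The main tool is a branching approximation in an environment that the algorithm itself generates.

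## 1 Introduction

Many learning procedures sample from a model, rank the samples by reward, and refit the model to the best ones. The cross-entropy method [19] is the prototype. It is a standard tool for policy search [15] and a form of stochastic natural gradient ascent [17]. For product distributions on $\{0,1\}^n$ it is also called population-based incremental learning (PBIL) [1] or, with learning rate one, the univariate marginal distribution algorithm (UMDA) [16]. With large populations it follows its mean dynamics. With small populations it does not: parameters become nearly deterministic long before the reward has told them which way to go. This effect is called *genetic drift*, and we ask how much it costs.

The question has been studied most closely for the UMDA on OneMax, the number of agreements with a hidden string. Suppose $\mu$ out of $\lambda=(1+\Theta(1))\mu$ samples are kept. For $\mu\ge C\sqrt n\log n$, the expected number of evaluations is $\Theta(\mu\sqrt n)$ [11, 22]. For smaller $\mu\ge C\log n$, the best bounds we know of are
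$$\Omega(\mu\sqrt n+n\log n)\quad\text{and}\quad O(\mu n).$$
The first is due to Krejca and Witt [11]. The second is due to Witt [22] and to Dang, Lehre and Nguyen [4]; see also the survey [12]. At $\mu=\sqrt n$ these bounds leave everything between $n\log n$ and $n^{3/2}$ open.

In this paper we show that neither bound is tight. For $\mathrm{polylog}(n)\le\mu=O(\sqrt n)$ the runtime has order $n\sqrt\mu$, which is $n^{5/4}$ at $\mu=\sqrt n$. More precisely, we prove a law of large numbers for the runtime and the learning curve, for general learning rates. A run has three phases.

1. The parameters follow Wright–Fisher dynamics and move to the margins. A constant fraction end at the wrong margin.
2. Sampling noise releases the wrong parameters. Those in transit create reward variance, which weakens selection on the others. This feedback makes the error decay along a parabola, and this phase takes almost all of the time.
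3. The last wrong parameters are corrected and the optimum is sampled.

**More related work.** The closest result is that of Lengler, Sudholt and Witt [14]. For a two-sample relative of our algorithm, the compact genetic algorithm with step $1/K$, they prove a lower bound $\Omega(K^{1/3}n+n\log n)$ under genetic drift. They also identify the sampling variance as the quantity to control. Florescu et al. [8] study that algorithm under drift on a dynamic objective. Doerr and Zheng [6] find the time at which genetic drift sets in. Upper bounds for general learning rates appear in [5, 23], for parameters that avoid drift. Our splitting of an update into a neutral and a selective part follows [11, 21].

The balance in the second phase has a heuristic counterpart in quantitative genetics, namely Hill's formula for the response to selection from new mutations [9]. The frequency spectrum behind it is classical for independent sites under fixed selection [20], and the Laplace transform that we use is that of branching with immigration [10]. In our setting the coordinates are dependent, and the strength of selection is a random function of all of them.

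**Our contribution.** We close the polynomial gap for the UMDA and extend the result to general learning rates. We identify the leading constant, including its change in the critical window $\mu/\rho\asymp\sqrt n$. All statements concern the discrete algorithm with its standard margins.

## 2 Background

By symmetry the hidden string is all ones, so the reward of $x\in\{0,1\}^n$ is $|x|=\sum_ix_i$. Fix integers $1\le\mu<\lambda$ and a learning rate $\rho\in(0,1]$, and start from $p_0=(\frac12,\dots,\frac12)$.

In generation $t$, draw $\lambda$ independent samples from $\bigotimes_i\mathrm{Bernoulli}(p_{t,i})$. The $\mu$ samples of largest reward are the *elite*, with ties broken uniformly at random. Let $\xi_i$ be the number of elite samples with a one in coordinate $i$. The update is
$$\tilde p_{i}=(1-\rho)p_{t,i}+\rho\,\xi_i/\mu,\qquad p_{t+1,i}=\min\{\max\{\tilde p_i,1/n\},\,1-1/n\}.\tag{2.1}$$
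Clipping moves a coordinate by at most $\rho/n$. The runtime $T$ is $\lambda$ times the number of generations until the optimum is first sampled.

The *selection intensity* $I$ is the expected average of the $\mu$ largest of $\lambda$ independent standard normal variables. Put
$$N=\mu/\rho,\qquad \sigma^2=\rho/N,\qquad L=\log n,\qquad t_*=\frac{n}{I\sqrt{\mu\rho}}=\frac{n}{\rho I\sqrt N}.$$

**Assumption 1.** The parameters may depend on $n$. As $n\to\infty$:

1. $q_0\le\mu/\lambda\le1-q_0$ for a constant $q_0>0$;
2. $N\ge L^{C_0}$, where $C_0$ is a sufficiently large absolute constant;
3. $IN/\sqrt n\to\kappa\in[0,\infty)$.

This assumption is in force throughout. It implies $I=\Theta(1)$ and $N^2=O(n)$. Let $H_t=\sum_i(1-p_{t,i})$ be the expected number of wrong bits in a sample.

**Theorem 1.** *Let $z(\kappa)\in(0,\frac12]$ be defined by (3.2) below; in particular $z(0)=\frac12$. Then, in probability,*
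$$\frac{T}{\lambda t_*}\to\sqrt{2z(\kappa)},\qquad \frac{H_{\lfloor\tau t_*\rfloor}}{n}\to\frac12\Big(\sqrt{2z(\kappa)}-\tau\Big)^2\quad\text{for }0<\tau<\sqrt{2z(\kappa)}.$$

**Remark.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. If $\kappa=0$, $\lambda\to\infty$ and $\mu/\lambda\to q$, then $T\sim n\sqrt{\lambda/\rho}\cdot\sqrt q/\varphi(\Phi^{-1}(q))$. For given $\lambda$ and $\rho$, the best elite fraction is therefore $q\approx0.27$. The same value is optimal for recombinative evolution strategies [2].

**Notation.** Dropping the time index, write $v_i=p_i(1-p_i)$, $y_i=p_i/(1-p_i)$ and $u_i=Np_i$. Define
$$V=\sum_iv_i,\qquad s=\frac{\rho I}{\sqrt V},\qquad Z=\#\{i:p_i=1/n\},\qquad Q=\sum_i\min\{u_i,1-p_i\}.$$
Then $Q\ge V\ge\frac12$. We also put $\Pi_{r,t}=\prod_{k=r}^{t-1}(1+s_k)$ and $m=\lceil N^{0.95}/\rho\rceil$.

Constants $c,C$ may depend on $q_0$ and $\kappa$. The symbol $\tilde O$ also hides an absolute power of $L$, so $\tilde O(N^{-0.001})=o(1)$. An event holds *w.o.p.* (with overwhelming probability) if it fails with probability at most $n^{O(1)}e^{-L^3}$. Such statements concern times up to $n^2$, and by a union bound they hold simultaneously over these times. We omit additive errors $n^{-\omega(1)}$, except in Lemma 4.

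The first lemma describes one generation, conditionally on the current state. Write $\Delta_i=\tilde p_i-p_i=(\xi_i-\mu p_i)/N$.

**Lemma 1.** *We have $\xi_i=B_i+D_i$ with $B_i\sim\mathrm{Bin}(\mu,p_i)$ and $D_i\ge0$, and the following hold.*

*(i) $csv_i\le\mathbb E\Delta_i\le Csv_i$, and $\mathbb E\Delta_i=(1+O(V^{-1/4}))sv_i$.*

*(ii) Outside an event of probability $n^{O(1)}e^{-L^6}$, we have $D_i=\tilde O(1+Nsv_i)$ and $|B_i-\mu p_i|=\tilde O(1+\sqrt{\mu v_i})$. Hence $\tilde p_i$ lies in*
$$J_i=[0,1]\cap\big[p_i-\tilde O(\sigma\sqrt{v_i}+1/N),\ p_i+\tilde O(\sigma\sqrt{v_i}+1/N+sv_i)\big].$$

*(iii) $\mathbb E\Delta_i^2=\sigma^2v_i+\tilde O(\sigma^2v_iV^{-1/4}+\sigma sv_i^{3/2}+s^2v_i^2)$.*

*(iv) Let $\psi_i$ be Lipschitz functions bounded by $n^{O(1)}$. Suppose $|\psi_i'-c_i|\le a_i$ on $J_i$, where $|c_i|\le\bar c$. Then $Y=\sum_i\psi_i(\tilde p_i)$ satisfies w.o.p.*
$$|Y-\mathbb EY|=\tilde O\Big(\sigma\big(\bar c\sqrt V+\textstyle\sum_ia_iv_i+\max_ia_i\big)\Big).$$

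For a set $S$ of coordinates, which is $\{1,\dots,n\}$ unless stated otherwise, define
$$F(\theta)=\sum_{i\in S}e^{-\theta y_i},\qquad G(\theta)=\sum_{i\in S}\theta y_ie^{-\theta y_i}.$$
Let $\tilde F$ denote $F$ evaluated at $\tilde p$.

**Lemma 2.** *Suppose $V\ge N^{0.45}$ and $L^{-3}\le\theta\le N^{0.8}$. Then $|\tilde F-\mathbb E\tilde F|=\tilde O(\sigma(G+\theta))$ w.o.p., and*
$$\mathbb E\tilde F-F=\Big[\tfrac12\sigma^2\bar\theta-s+\tilde O(N^{-0.1})(s+\theta\sigma^2)\Big]G,$$
*where $\bar\theta=\theta+\tilde O(1)$, and $\bar\theta\ge\theta-2$ if $\theta\ge2$. Clipping then lowers $\tilde F$ by $(1+O(1/N))\theta$ times the total distance by which coordinates of $S$ are lifted to $1/n$.*

We use one martingale estimate repeatedly. Let $\eta_k$ be polynomially bounded martingale differences with $|\eta_k|\le\beta_k$ conditionally w.o.p., where $\beta_k$ is predictable. Truncate, apply Azuma's inequality, and take a union bound over dyadic values of $\sum\beta_k^2$. This gives $|\sum\eta_k|=\tilde O((\sum\beta_k^2)^{1/2})$ w.o.p. on every time interval. Consequently, on any interval where $\beta_k^2\le Yd_k$,
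$$\Big|\sum\eta_k\Big|\le L^{-1}\sum d_k+\tilde O(Y).\tag{2.2}$$

## 3 Diffusion Approximation of the First Generations

On the time scale $\sigma^{-2}$, Lemma 1 leads to the nonlinear Wright–Fisher equation
$$dX=\frac{\kappa\,X(1-X)}{\sqrt{\nu(\tau)}}\,d\tau+\sqrt{X(1-X)}\,dB,\qquad \nu(\tau)=\mathbb E[X_\tau(1-X_\tau)],\qquad X_0=\tfrac12.\tag{3.1}$$
Let $[0,\tau_\infty)$ be the maximal interval on which $\nu>0$, and set
$$z(\kappa)=\lim_{\tau\uparrow\tau_\infty}\mathbb E[1-X_\tau]=\frac12-\kappa\int_0^{\tau_\infty}\sqrt{\nu(\tau)}\,d\tau.\tag{3.2}$$
Let $t_1$ be the first time at which $V\le N^{3/2}$.

**Theorem 2.** *Equation (3.1) has a solution, unique in law, and $z(\kappa)>0$. In probability, $t_1/t_*\to0$ and $H_{t_1}/n\to z(\kappa)$.*

Call a time *regular* if $N^{0.45}\le V\le N^{1.76}$. At regular times $\sigma^2=O(N^{-0.12}s)$ and $s=O(N^{-0.225})$.

**Proposition 1.** *The following hold w.o.p.*

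*(i) $V_{t_1}\ge N^{3/2}/2$, and $V_t\le N^{1.76}$ for all $t\ge t_1$.*

*(ii) If $r,\dots,t-1$ are regular, then $H_r-H_t=(1+o(1))\rho I\sum_{k=r}^{t-1}\sqrt{V_k}+\tilde O(1)$.*

*(iii) If in addition $\Pi_{r,t}\le N$, then $|\log(V_t/V_r)|\le1.1\log\Pi_{r,t}+o(1)$.*

By (ii), the speed of learning is set by $V$. After $t_1$ we have $V=o(n)$, a scale that (3.1) cannot resolve.

## 4 Local Approximation via Branching Processes

### 4.1 Escape from the lower margin

Over $m$ generations, most coordinates near the lower margin are never sampled as ones.

**Lemma 3.** *At time $r$, let $S$ be either $\{i:u_i\le N^{-0.05}\}$ or $\{i:p_i=1/n\}$. W.o.p., all but $O(N^{-0.05}|S|)+\tilde O(1)$ coordinates of $S$ are zero in every sample of the next $m$ generations.*

The few exceptions supply variance. Their odds evolve like the families of a branching process with immigration and growth rate $s_k$.

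**Theorem 3.** *W.o.p. the following holds for all $r<t$. Let $S=\{i:p_{r,i}=1/n\}$ and $K=2NZ_r/n$. Suppose that $K\ge N^{0.45}$, that $r,\dots,t-1$ are regular, and that $N^{0.9}\le\Pi_{r,t}\le N$. Put $\Lambda=\frac12\sigma^2\sum_{k=r}^{t-1}\Pi_{k+1,t}$. Then*
$$\sum_{i\in S}(1-e^{-\theta y_{t,i}})=K\log(1+\theta\Lambda)+\tilde O(KN^{-0.05})\qquad\text{for }L^{-2}\le\theta\le L^2,\tag{4.1}$$
*and $\sum_{i\in S}v_{t,i}=(1+o(1))K$.*

The unknown history of selection enters (4.1) only through the scale $\Lambda$, and it drops out of the variance altogether. We can therefore compute the variance from very crude bounds on its own past.

### 4.2 Coordinates between the margins

For $N^{0.4}\le b\le N^{0.9}$ and $\ell\in\{1,\lceil40L\rceil\}$, define
$$h(w)=b^{-1}(1+w/b)^{-\ell},\qquad f(u)=\int_u^N\log(e+w)\,h(w)\,dw.$$
With $p=u/N$ we have $\int_u^Ndw/(w+b)\le CL(1-p)$, and so
$$f(u)\le CL^2(1-p)(1+u/b)^{1-\ell}.\tag{4.2}$$

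**Lemma 4.** *There is an absolute constant $C_1$ such that, with $\gamma=\rho/(bL^{C_1})$, the following holds. If $V\le b^2N^{-0.01}$, then*
$$\mathbb Ef(N\tilde p_i)\le(1-\gamma\min\{u_i,1\})f(u_i)+n^{O(1)}e^{-L^3}.$$
*For $\ell=1$ and arbitrary $V$, the same holds with an extra term $\tilde O(\mu v_i/b^2)$. Clipping increases $\sum_if(N\tilde p_i)$ by at most $C\mu Lh(N)$.*

**Proposition 2.** *Fix $b$ as above. W.o.p., whenever $t-r\ge bN^{0.01}/\rho$ and both $Z\le n\bar z$ and $V\le\bar V$ hold throughout $[r,t]$, we have*
$$Q_t=\tilde O\big(bN\bar z+\sqrt{Nb}+N\bar V/b\big).$$
*The last term may be dropped if $\bar V\le b^2N^{-0.01}$.*

## 5 Phase Analysis

This section proves Theorem 1. We work on the intersection of the w.o.p. events above.

**Phase I (Drift to the margins).** By Theorem 2, with probability $1-o(1)$ we have $t_1=o(t_*)$ and $H_{t_1}=(z(\kappa)+o(1))n\ge cn$. We assume this from now on. Note also that $m=o(t_*)$, since $t_*\ge cN^{3/2}/\rho$.

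**Phase II (Steady repair).** Let $t_3$ be the first time after $t_1$ at which $V<N^{0.45}$ or $H\le nN^{-0.55}$, capped at $n^2$. All times in $[t_1,t_3)$ are regular and have $H\ge cN^{1.45}$. By Proposition 1(ii), $H_t\le H_r+\tilde O(1)$ whenever $t_1\le r\le t\le t_3$.

*Step 1: almost all of the error sits at the margin.* Call $r<t_3$ *clean* if $Q_r\le N^{-0.06}H_r$. Coordinates with $u_i>N^{-0.05}$ contribute at most $N^{0.05}Q$ to $H$. At a clean time, therefore, at least $(1-N^{-0.01})H_r$ coordinates have $u_i\le N^{-0.05}$. A coordinate that is zero in all samples for $\lceil L/\rho\rceil$ generations ends at $1/n$. Lemma 3 thus gives, for clean $r$,
$$Z_t\ge(1-o(1))H_r\qquad\text{for }r+\lceil L/\rho\rceil\le t\le r+m.\tag{5.1}$$

Let $r_j=t_1+\lceil N^{0.7}/\rho\rceil+j\lfloor m/2\rfloor$ and $t_2=r_0+\lceil L/\rho\rceil$. By Proposition 1(i), (iii) and induction on time, $N^{3/2}/4\le V\le2N^{3/2}$ on $[t_1,t_2]$, because these bounds give $\sum s_k=O(N^{-0.05})$. On this interval $H$ changes by $o(n)$. Proposition 2 with $b=N^{0.65}$ and $\bar z=1$ gives $Q_{r_0}=\tilde O(N^{1.85})$. Hence $r_0$ is clean.

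Suppose $r_j$ is clean and $r_{j+1}<t_3$. Then $Z\le2H_{r_j}$ on $[r_j,r_{j+1}]$. Proposition 2 with $b=N^{0.9}$ and $\bar V=N^{1.76}$ gives
$$Q_{r_{j+1}}=\tilde O(N^{1.9}H_{r_j}/n+N^{0.95})=\tilde O(N^{-0.1})H_{r_j}.$$
By (5.1), $H_{r_{j+1}}\ge(1-o(1))H_{r_j}$, so $r_{j+1}$ is clean. The intervals in (5.1) for these times cover $[t_2,t_3]$. Hence $Z_t\ge(1-o(1))H_t$ there.

*Step 2: a sharp lower bound on the variance.* Let $t_2\le t\le t_3$. If $\Pi_{t_2,t}<N^{0.9}$, then Proposition 1(iii) gives $V_t\ge cN^{0.51}$. This case requires $t<t_2+m$, since $s_k\ge c\rho N^{-0.88}$.

Otherwise let $r\in[t_2,t)$ be the last time with $\Pi_{r,t}\ge N^{0.9}$. Then $\Pi_{r,t}\le2N^{0.9}$, and Step 1 gives $2NZ_r/n\ge(2-o(1))N^{0.45}$. Theorem 3 yields $V_t\ge(2-o(1))NH_r/n$.

In both cases $V_t>N^{0.45}$, so $t_3$ is not triggered by the variance. Moreover,
$$V_t\ge(2-o(1))NH_t/n\qquad\text{for }t_2+m\le t\le t_3.\tag{5.2}$$
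On $[t_1,t_2+m]$ the error $H$ changes by $O(\rho mN^{0.88})=o(n)$.

*Step 3: the speed.* Let $[r,t]\subset[t_2+m,t_3]$. If $H\ge\zeta n$ on $[r,t)$, then Proposition 1(ii) and (5.2) give, uniformly in $\zeta$,
$$H_r-H_t\ge(1-o(1))\sqrt{2\zeta}\;n\,\frac{t-r}{t_*}-\tilde O(1).\tag{5.3}$$

The same variance bound also limits the speed from above, because it limits selection. Fix constants $0<\zeta<\zeta'$ and $\varepsilon>0$. Suppose $\zeta n\le H\le(\zeta'+o(1))n$ on $[r,t)$, and take $\theta=(1+\varepsilon)I\sqrt{2N/\zeta}$. By (5.2), $\theta\sigma^2/2\ge(1+\varepsilon-o(1))s$. By Lemma 2, the drift of $F(\theta)$ before clipping is at least $c_\varepsilon\theta\sigma^2G$.

The squared noise bound is $\tilde O(\sigma^2G^2+\sigma^2\theta^2)$. Since $G/\theta\le V\le N^{1.76}$, estimate (2.2) absorbs the first part into the drift at a cost of $\tilde O(N^{1.76})$. The second part costs $\tilde O(\sqrt n)$, because $t-r=O(t_*)$ by (5.3). Clipping lowers $F$ by at most $(1+o(1))\theta\rho\zeta'$ per step.

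Finally, $0\le1-p-e^{-\theta y}\le\min\{u,1-p\}$. Hence $0\le H-F\le Q=\tilde O(N^{1.9})$, by Proposition 2 with $b=N^{0.9}$. Together these estimates give
$$H_r-H_t\le(1+\varepsilon)\,\zeta'\sqrt{2/\zeta}\;n\,\frac{t-r}{t_*}+o(n).\tag{5.4}$$

Apply (5.3) and (5.4) between consecutive levels of a fixed grid. Let $n\to\infty$, and then let the mesh and $\varepsilon$ tend to zero. For $0<\zeta<z(\kappa)$, the time at which $H/n$ reaches $\zeta$, divided by $t_*$, converges to
$$\int_\zeta^{z(\kappa)}\frac{dx}{\sqrt{2x}}=\sqrt{2z(\kappa)}-\sqrt{2\zeta}.$$
This proves the statement about the learning curve.

Applying (5.3) at the levels $2^{-j}\zeta$ shows that $t_3$ follows within a further $O(\sqrt\zeta\,t_*)$ steps. Hence $t_3=(\sqrt{2z(\kappa)}+o(1))t_*$. A sample is optimal with probability at most $e^{-H}$, so with probability $1-o(1)$ the optimum is not sampled before $t_3$.

**Phase III (The last errors).** Take $\ell=\lceil40L\rceil$ and $W=\sum_if(u_i)$.

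First let $b=N^{0.9}$. By Proposition 1(i), Lemma 4 applies at all times after $t_1$. Thus $W$, stopped if $V$ exceeds $N^{1.76}$, is a nonnegative supermartingale up to $n^{-\omega(1)}$ per step. By (4.2), $W_{t_3}=\tilde O(H_{t_3})$. Also $Z=\tilde O(W)$, since $f\ge c/\ell$ on $[0,1]$. The maximal inequality gives $Z_t=\tilde O(nN^{-0.55})$ for all $t_3\le t\le n^2$, with probability $1-O(1/L)$.

Now suppose that $V\le N^a$ from some time $\ge t_3$ on, where $0.92\le a\le1.76$. Proposition 2 with $b=N^{a/2+0.005}$ shows that $V\le Q\le N^{a/2+0.46}$ holds from $m$ steps later on. Starting from $a=1.76$, five rounds give $V\le N^{0.95}$ from time $t_3+5m$ on.

Next let $b=N^{0.48}$, and kill the process if $V$ exceeds $N^{0.95}$. Since $u_i\ge N/n$, Lemma 4 gives
$$\mathbb EW_{t+1}\le(1-\gamma N/n)\,\mathbb EW_t+C\mu Lh(N).$$
Here $h(N)\ge e^{-O(L^2)}$ absorbs the additive error of that lemma. After $\tilde O(nb/\mu)=\tilde O(N^{-0.02}t_*)$ steps, and at all later times, $\mathbb EW_t=\tilde O(nb\,h(N))$. On the other hand,
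$$f(N/2)\ge\tfrac N4h(3N/4)\ge\tfrac N4\,1.3^\ell h(N)\ge n^{10}h(N).$$
By Markov's inequality and a union bound, with probability $1-o(1)$ every $p_i$ exceeds $\frac12$ from then until time $n^2$.

While this holds, $H\le2V\le2N^{0.95}$, and Lemma 1(i) bounds the drift of $H$ by $\rho-c\rho\sqrt H$. This is at most $-\rho$ once $H$ exceeds a constant $C_2$. If $H\le C_2$, a sample is optimal with probability at least $e^{-2C_2}$. Consider the potential $H/\rho+2e^{2C_2}$, set to zero once the optimum is sampled or some $p_i\le\frac12$. Its drift is at most $-1$ while it is positive. It therefore vanishes after $O(N/\rho)=o(t_*)$ steps in expectation.

Phase III thus takes $o(t_*)$ generations with probability $1-o(1)$, which proves Theorem 1. ∎

## 6 Summary and discussions

Under genetic drift, the cross-entropy method spends almost all of its time repairing errors made at the start. When a fraction $x$ of the coordinates is wrong, the repairs in progress sustain a reward variance of about $2Nx$. Selection then removes about $\rho I\sqrt{2Nx}$ errors per generation. This gives the parabolic learning curve and a cost of order $n\sqrt N$.

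The bounds of [4, 22] give $O(n\log n)$ for the UMDA at both $\mu=C\log n$ and $\mu=C\sqrt n\log n$. Theorem 1 shows that these two efficient settings are separated by a polynomial barrier.

The theorem has three limitations. We have not optimized $C_0$, and the ranges $N<L^{C_0}$ and $\sqrt n\ll N\ll\sqrt n\log n$ are not covered. The convergence is in probability, so the lower bound transfers to $\mathbb ET$ but we do not claim the matching bound in expectation. Finally, the proof uses that all coordinates feel the same selection, so objectives with unequal weights need further work.

## A Detailed Proofs in Sections 2 and 3

### A.1 Proof of Lemma 1

We use three standard facts about a sum of independent Bernoulli variables with mean $M$ and variance $V$ [18]:

- Its mass function is log-concave.
- Its distribution function is within $C/\sqrt V$ of $\Phi((\cdot-M)/\sqrt V)$.
- Its mass function is within $C/V$ of $V^{-1/2}\varphi((\cdot-M)/\sqrt V)$.

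Give each sample the score $R=|x|+U$, with $U$ independent and uniform on $[0,1]$. The elite consists of the $\mu$ largest scores. Let $R^-=R-x_i$, and let $P$ and $P^-$ be the distribution functions of $R$ and $R^-$.

(i) Let $\Theta$ be the $\mu$-th largest score among samples $2,\dots,\lambda$. Then $P(\Theta)\sim\mathrm{Beta}(\lambda-\mu,\mu)$. By exchangeability, with $x$ denoting the first sample,
$$N\,\mathbb E\Delta_i=\lambda\,\mathrm{Cov}(x_i,\mathbf 1\{R>\Theta\})=\lambda v_i\,\mathbb E\big[P^-(\Theta)-P^-(\Theta-1)\big].$$
By the local limit bound, the last expectation is $V^{-1/2}\,\mathbb E\varphi((\Theta-M)/\sqrt V)+O(1/V)$. Also $\Phi((\Theta-M)/\sqrt V)=P(\Theta)+O(V^{-1/2})$. The function $\varphi\circ\Phi^{-1}$ is $\frac12$-Hölder, because its derivative $-\Phi^{-1}$ is square integrable. For normal scores, exchangeability and $\int_a^\infty x\varphi(x)\,dx=\varphi(a)$ give
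$$I=(\lambda/\mu)\,\mathbb E\,\varphi\big(\Phi^{-1}(\mathrm{Beta}(\lambda-\mu,\mu))\big).$$
This proves the expansion and the upper bound. It also proves the lower bound when $V$ exceeds a constant.

Now let $V$ be bounded. By Chebyshev's inequality, the largest atom of $|x|-x_i$ is at least $c$. Log-concavity makes the hazard rates on both sides monotone, so the density of $R^-$ is at least $c\min\{P^-,1-P^-\}$.

Since $\mathbb E[P(\Theta)(1-P(\Theta))]\ge c$, we have $P(\Theta)\in[c',1-c']$ with probability at least $c'$. On this event $P^-(\Theta)\ge c'$ and $1-P^-(\Theta-1)\ge c'$. Either $P^-(\Theta)-P^-(\Theta-1)\ge c'/2$, or the density is at least $cc'/2$ throughout $[\Theta-1,\Theta]$. Both cases give the lower bound.

(ii) Let $E$ be the elite and $E^-$ the elite for the scores $R^-$. The set $E^-$ is independent of coordinate $i$, so its number of ones $B_i$ is $\mathrm{Bin}(\mu,p_i)$.

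Take a sample in $E\setminus E^-$ and a sample in $E^-\setminus E$. Adding coordinate $i$ reverses their order. So the first has a one there, the second has a zero, and their $R^-$ scores differ by less than 1. Hence $D_i=|E\setminus E^-|=|E^-\setminus E|\ge0$.

All these samples belong to the set $\mathcal C$ of samples within distance 1 of the $\mu$-th largest $R^-$ score. This set is independent of coordinate $i$. Given $\mathcal C$, the variable $D_i$ is therefore dominated by $\mathrm{Bin}(|\mathcal C|,\min\{p_i,1-p_i\})$. Each unit interval has $R^-$-probability $O(V^{-1/2})$. Chernoff's bound and a union bound over integer intervals give $|\mathcal C|=\tilde O(1+\lambda/\sqrt V)=\tilde O(1+Ns)$. Bernstein's inequality now gives both claims.

(iii) By (i) and (ii),
$$\mathbb ED_i^2/N^2=\tilde O(sv_i/N+s^2v_i^2)=\tilde O(\sigma^2v_iV^{-1/2}+s^2v_i^2).$$
Since $\mathrm{Var}(B_i)/N^2=\sigma^2v_i$, the claim follows by Cauchy–Schwarz.

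(iv) Resampling one sample exchanges at most one member $x$ of the elite for another string $x'$. When (ii) holds before and after, $Y$ changes by at most
$$N^{-1}\Big(\Big|\sum_ic_i(x_i-x_i')\Big|+\sum_ia_i|x_i-x_i'|\Big).$$
Apply Bernstein's inequality to all pairs among the $\lambda+1$ strings. The change is then at most $d=\tilde O(\bar c\sqrt V+\sum a_iv_i+\max a_i)/N$, outside an event of probability $n^{O(1)}e^{-L^6}$.

With $q=L^3$, each increment $d_j$ of the Doob martingale of $Y$ over the $\lambda$ samples thus has $\|d_j\|_q\le d+n^{-\omega(1)}$. Burkholder's inequality [3] states that $\|\sum d_j\|_q\le Cq\|(\sum d_j^2)^{1/2}\|_q$ for $q\ge2$. It gives $\|Y-\mathbb EY\|_q\le Cq\sqrt\lambda\,d$. Since $\sqrt\lambda/N=O(\sigma)$, Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 2

Let $\psi(p)=e^{-\theta y}$, and let $p^\circ$ solve $\theta y=L^2$. If $p_i>p^\circ$, then $J_i$ lies above $(1-\tilde O(N^{-0.1}))p^\circ$. There $\theta y\ge L^2/2$, so $\psi$ and $\psi'$ are $n^{-\omega(1)}$ on $J_i$. These coordinates are negligible.

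If $p_i\le p^\circ$, then $y_i$ and $\theta y_i$ are $\tilde O(1)$. On $J_i$ we have
$$\theta|\Delta_i|=\tilde O(\sigma\sqrt\theta+\theta/N+s)=\tilde O(N^{-0.1}).$$
Hence $|\psi^{(j)}|=\tilde O(\theta^j)\psi(p_i)$ on $J_i$ for $j\le3$. Lemma 1(iv) with $c_i=0$ gives the noise bound. Lemma 1(iii) gives
$$\theta^2\,\mathbb E\Delta_i^2=\theta v_i\big[\theta\sigma^2+\tilde O(N^{-0.1})(s+\theta\sigma^2)\big].$$
Direct differentiation shows that
$$v\psi'=-\theta y\psi,\qquad v\psi''=\theta y\psi\cdot(1+y)\big(\theta(1+y)-2\big).$$
The last factor is $\theta+\tilde O(1)$, and it is at least $\theta-2$ when $\theta\ge2$. Let $\bar\theta$ be its average with weights $\theta y_i\psi(p_i)$. The third-order Taylor remainder is $\tilde O(N^{-0.1})\theta^2\Delta_i^2\psi(p_i)$. Summing over $i$ and using Lemma 1(i) gives the drift.

For clipping, note that $\psi'=-(1+O(1/N))\theta$ on $[0,1/n]$, while $\psi$ is negligible on $[1-1/n,1]$. ∎

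### A.3 Proof of Proposition 1

Suppose $V\ge N^{0.45}$. Clipping changes $H$ and $V$ by at most $\rho=o(sV)$. Before clipping, $v_i$ changes by $(1-2p_i)\Delta_i-\Delta_i^2$. Lemma 1 therefore gives
$$H_{t+1}-H_t=-(1+o(1))sV+\eta^H,\qquad V_{t+1}-V_t=\big(\vartheta s-\sigma^2+o(s+\sigma^2)\big)V+\eta^V.\tag{A.1}$$
Here $|\vartheta|\le1$, and the martingale differences satisfy $\eta^H=\tilde O(\sigma\sqrt V)$ and $\eta^V=\tilde O(\sigma V)$ w.o.p.

Part (ii) follows from (2.2) with $d_k=s_kV_k$, since $\sigma^2\le s$ at regular times. For (iii), we have $\sum s_k=(1+o(1))\log\Pi_{r,t}=O(L)$ and $\sum(\sigma^2+s_k^2)=\tilde O(N^{-0.12})$. So in the expansion of $\log(V_t/V_r)$, the martingale part and the second-order terms are both $o(1)$.

For (i), take $V'\ge N^{3/2}$ and $\theta=C_3(1+N/\sqrt{V'})$, with $C_3$ a large constant. Define
$$\Gamma=H-F(\theta)+V/2.$$
Since $1-p=1/(1+y)\ge e^{-\theta y/2}$, we have
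$$\tfrac12\theta ye^{-\theta y}\le1-p-e^{-\theta y}\le\min\{1-p,\theta y\}\le4\theta v.$$
Hence $(V+G)/2\le\Gamma\le5\theta V$. When $V>V'$, we have $s\le\theta\sigma^2/10$ and $\theta\rho=o(sV)$. Lemma 2 and (A.1) then give
$$\mathbb E[\Gamma_{t+1}-\Gamma_t\mid p_t]\le-\tfrac14(s+\sigma^2)V-\tfrac14\theta\sigma^2G.\tag{A.2}$$

Now set $V'=N^{3/2}$. By Lemma 1, w.o.p. one step changes $V$ by $O(\sqrt V)+\tilde O(\sigma V+1)$. So $V_{t_1}\ge V'/2$, and every later excursion of $V$ above $V'$ starts with $V\le2V'$ and $\Gamma\le CN^{1.75}$.

During an excursion the squared noise bound for $\Gamma$ is $\tilde O(\sigma^2(V^2+G^2))$. Its ratio to the drift in (A.2) is $\tilde O(V^{3/2}/N+G/\theta)$. This is $\tilde O(N^{1.64})$ as long as $\Gamma\le N^{1.76}/2$. By (2.2), $\Gamma$ rises by at most $\tilde O(N^{1.64})$ and never reaches that level. Since $V\le2\Gamma$, part (i) follows. ∎

### A.4 Proof of Theorem 2

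For $V>V'$ we have $(s+\sigma^2)V\ge c\rho\sqrt V(1+\sqrt{V'}/N)$. Start from any state with $V\le4V'$, and stop when $V\le V'$. Optional stopping in (A.2) gives
$$\mathbb E\sum_k\rho\sqrt{V_k}\le\frac{C\theta V'}{1+\sqrt{V'}/N}\le CN\sqrt{V'}.$$
Sum this over the levels $V'=4^jN^{3/2}$. From any time $r\le t_1$ with $V_r\le\bar V$, we obtain
$$\mathbb E\sum_{k=r}^{t_1-1}\rho\sqrt{V_k}\le CN\sqrt{\bar V},\qquad \mathbb E|H_{t_1}-H_r|\le CN\sqrt{\bar V}+\tilde O(\sqrt n).\tag{A.3}$$
The second bound uses (A.1) and $\sigma^2V\le\rho\sqrt V\cdot\sqrt n/N$. Taking $r=0$ gives $\mathbb Et_1\le CN^{1/4}\sqrt n/\rho=o(t_*)$.

If $\kappa=0$, then (3.1) is the neutral Wright–Fisher equation, and (A.3) gives $H_{t_1}/n\to\frac12$.

Let $\kappa>0$ and fix a small $\varepsilon>0$. Consider the moments $M_j=n^{-1}\sum_i(1-p_i)^j$ in the time $\tau=\sigma^2t$, stopped when $V/n=M_1-M_2$ falls to $\varepsilon/2$. Until then $s=O(\sigma^2)$. Apply Lemma 1(iv) with $c_i$ equal to the derivative at $p_i$. For fixed $j$, the noise in $M_j$ is $\tilde O(\sigma N^{-1/2})$ per step, so its sum vanishes on bounded $\tau$-intervals. Clipping contributes $O(N/n)$ in total.

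By Lemma 1(i)–(iii) and Taylor's formula, the moments are tight, and every limit point satisfies, up to its stopping time,
$$M_j'=ja\,(M_{j+1}-M_j)+\binom j2(M_{j-1}-M_j),\qquad a=\frac{\kappa}{\sqrt{M_1-M_2}},\qquad M_j(0)=2^{-j}.\tag{A.4}$$
For a given function $a$, this is the usual moment system of the Wright–Fisher diffusion with selection [7, 13].

The system has at most one solution with values in $[0,1]$. Given two solutions, let $\delta=\sup_j|M_j-\bar M_j|/j$. Where $\delta>0$, only finitely many indices are locally relevant to the supremum. Evaluating (A.4) at a maximizing index bounds the upper right derivative of $\delta$ by $a\delta+|a-\bar a|\le C_\varepsilon\delta$. Hence $\delta\equiv0$.

The same argument with $a=\bar a$ shows that a limit point is the moment sequence of the Wright–Fisher diffusion with selection $a(\tau)$. This proves existence, uniqueness and convergence.

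By Girsanov's theorem, on a short initial interval the law of $X$ is equivalent to that of the neutral diffusion. It therefore puts positive mass on the absorbing state 0, and so $z(\kappa)>0$.

Since $M_1'=-\kappa\sqrt\nu$, the function $\nu$ reaches $\varepsilon$ at a finite first time $\tau_\varepsilon$, and $\tau_\varepsilon\uparrow\tau_\infty$ as $\varepsilon\downarrow0$. At time $\lfloor\tau_\varepsilon/\sigma^2\rfloor$, with probability $1-o(1)$ we have $V\le2\varepsilon n$ and $H/n=M_1(\tau_\varepsilon)+o(1)$. By (A.3), the further change of $H/n$ until $t_1$ is $O(\sqrt\varepsilon)+o(1)$ in mean. Letting $\varepsilon\to0$ completes the proof. ∎

## B Detailed Proofs in Section 4

### B.1 Proof of Lemma 3

Generate each sampled bit by comparing an independent uniform variable with $p_i$. Until coordinate $i\in S$ is first sampled as a one,
$$p_{r+k,i}\le1/n+(1-\rho)^kN^{-1.05}.$$
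So the coordinate stays zero unless one of its uniform variables falls below this deterministic envelope. These events are independent over $i$. Each has probability at most $\lambda m/n+\lambda N^{-1.05}/\rho=O(N^{-0.05})$. Chernoff's bound completes the proof. ∎

### B.2 Proof of Theorem 3

Fix $r$ and $\theta_r$, and define a predictable sequence by
$$\frac1{\theta_{k+1}}=\frac{1+s_k}{\theta_k}-\frac{\sigma^2}2,\qquad\text{equivalently}\qquad\theta_k=\theta_{k+1}\,\frac{1+s_k}{1+\sigma^2\theta_{k+1}/2}.\tag{B.1}$$
We take step $k$ only if $k$ is regular, $\Pi_{r,k+1}\le N$, and $\theta_k,\theta_{k+1}\in[L^{-3},N^{0.8}]$. Otherwise we stop. Up to any time $t$ so reached, (B.1) gives
$$\prod_{k=r}^{t-1}\big(1+\tfrac12\sigma^2\theta_{k+1}\big)=\frac{\Pi_{r,t}\,\theta_t}{\theta_r}=1+\theta_t\Lambda.\tag{B.2}$$
Consequently $t-r\le m$, and
$$\sum_k(s_k+\sigma^2\theta_{k+1})=O(L),\qquad\sum_k\sigma^2=\tilde O(N^{-0.12}),\qquad\sum_k\sigma^2\theta_{k+1}^2=\tilde O(N^{0.8}).\tag{B.3}$$

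Let $A_k=|S|-F_k(\theta_k)$, with sums taken over $S$. Since $xe^{-x}\le1-e^{-x}$, we have $G_k(\theta_{k+1})\le2A_k$. Expand in $\theta$, discarding the negligible terms with $\theta_{k+1}y_i>L^2$. This gives
$$F_k(\theta_k)-F_k(\theta_{k+1})=\Big[\tfrac12\sigma^2\theta_{k+1}-s_k+\tilde O(N^{-0.2})(s_k+\sigma^2\theta_{k+1})\Big]G_k(\theta_{k+1}).$$
The leading term equals that of the drift in Lemma 2, because $\sigma^2=O(N^{-0.12}s_k)$. The two cancel in $A_{k+1}-A_k$.

Clipping lifts each coordinate by at most $\rho/n$. By Lemma 3, all but an $O(N^{-0.05})$ fraction of $S$ is lifted by exactly $\rho/n$ in every step. Since $\rho|S|/n=K\sigma^2/2$, we obtain
$$A_{k+1}-A_k=(1+O(N^{-0.05}))\,\tfrac12K\sigma^2\theta_{k+1}+\tilde O(N^{-0.1})(s_k+\sigma^2\theta_{k+1})A_k+\eta_k.$$
The martingale differences satisfy $\eta_k=\tilde O(\sigma(A_k+\theta_{k+1}))$ w.o.p.

Initially $A_r\le2\theta_r|S|/n\le KN^{-0.2}$. As long as $A_k\le KL^2$, (B.3) bounds the martingale sum by $\tilde O(KN^{-0.06}+N^{0.4})$. Summing the increments and using (B.2) and $K\ge N^{0.45}$, we get
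$$A_t=K\log(1+\theta_t\Lambda)+\tilde O(KN^{-0.05}).\tag{B.4}$$
The right side is $O(KL)$, so by induction the condition $A_k\le KL^2$ never fails. By a union bound, (B.4) holds w.o.p. for all $r$ and all admissible starting values with $1/\theta_r\in n^{-10}\mathbb Z$.

Now take $t$ as in the theorem and $\theta\in[L^{-2},L^2]$. Solve (B.1) backwards from $\theta_t=\theta$. Each backward step moves towards the point $2s_k/\sigma^2\in[cN^{0.12},CN^{0.775}]$ without overshooting. The sequence therefore stays in $[L^{-2},CN^{0.775}]$. Rounding $1/\theta_r$ to the grid changes each $1/\theta_k$ by at most $Nn^{-10}$. So (B.4) implies (4.1).

To pass to the variance, use the identity
$$v=\frac{y}{(1+y)^2}=\int_0^\infty(1-e^{-\theta y})(\theta-1)e^{-\theta}\,d\theta.$$
The left side and the main term of (4.1) are increasing in $\theta$ and are $O(KL)$ at $\theta=L^{-2}$. The range $\theta<L^{-2}$ thus contributes $O(K/L)$, and the range $\theta>L^2$ is negligible. Integrating by parts,
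$$\sum_{i\in S}v_{t,i}=K\int_0^\infty\frac{\theta\Lambda}{1+\theta\Lambda}\,e^{-\theta}\,d\theta+o(K).$$
Finally, $\sum_ks_k\Pi_{k+1,t}=\Pi_{r,t}-1$ and $\sigma^2/s_k\ge cN^{-0.775}$. Hence $\Lambda\ge cN^{0.125}$, and the integral tends to 1. ∎

### B.3 Proof of Lemma 4

Drop the index $i$, and note that $\mu v=\rho u(1-p)$. Let $\beta=N^{0.004}/b$. If $V\le b^2N^{-0.01}$, Lemma 1(i) gives $\mathbb ED\ge c\mu v/\sqrt V\ge\beta\mu v$. Choose $\alpha\in(0,1]$ with $\alpha\,\mathbb ED=\beta\mu v$, and put
$$\delta=B-\mu p+\alpha D.$$
Then $0\le u+\delta\le N\tilde p$. Since $f$ is decreasing, it suffices to bound $\mathbb Ef(u+\delta)$.

By Lemma 1(ii), $\alpha D=\tilde O(1+\beta\mu v)$ w.o.p., so $\mathbb E(\alpha D)^2=\tilde O(\beta\mu v(1+\beta u))$. It follows that
$$\mathbb E\delta=\beta\mu v,\qquad\mathbb E\delta^2=\tilde O(\mu v(1+\beta^2u)),\qquad\mathbb E\delta^2\ge\mu v/2\ \text{ if }u\le b.$$
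Moreover $|\delta|=\tilde O(1+\sqrt u+\beta u)=o((u+b)/\ell)$ w.o.p. So $h$ varies by a factor $1+o(1)$ between $u$ and $u+\delta$. The exceptional event accounts for the additive error in the lemma.

We have $f'\le-h$ and
$$f''(w)=-\frac{h(w)}{e+w}+\frac{\ell\log(e+w)\,h(w)}{w+b}.$$
Taylor's formula with integral remainder gives, for an absolute constant $C_4$,
$$\mathbb Ef(u+\delta)-f(u)\le\mu v\,h(u)\Big[-\beta+\tilde O(b^{-1}+\beta^2)-\frac{\mathbf 1\{u\le b\}}{L^{C_4}(1+u)}\Big].\tag{B.5}$$
The middle term is $o(\beta)$. Use the last term when $u\le b$ and the first when $u>b$. In both cases the right side is at most
$$-c\rho\,b^{-1}L^{-C_4}\min\{u,1\}(1-p)(1+u/b)^{1-\ell}.$$
With (4.2), this proves the first claim for $C_1=C_4+3$.

For $\ell=1$ and arbitrary $V$, take $\alpha=\beta=0$ in (B.5). The middle term contributes $\tilde O(\mu v/b^2)$. For $u>b$, the missing contraction term is $\gamma f(u)\le\rho(1-p)/b\le\mu v/b^2$, so it is also covered by the extra term.

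Clipping from below decreases $f$. Clipping from above moves each $N\tilde p_i$ by at most $\mu/n$, within a region where $|f'|\le CLh(N)$. ∎

### B.4 Proof of Proposition 2

Take $\ell=1$ and $A=2(\lambda/\mu)f(0)=\tilde O(1)$. Define
$$\psi(u)=\min\{Au,f(u)\},\qquad\Psi=\sum_i\psi(u_i).$$
Since $f(u)\ge(1-p)/2$ and $A\ge1$, we have $\Psi\ge Q/2$.

If $f(u)\le Au$, then $u\ge c$, and Lemma 4 contracts this coordinate at rate $c\gamma$. If $Au<f(u)$, distinguish whether some sample has a one in this coordinate:
$$\mathbb E\psi(N\tilde p)\le A(1-\rho)u+\lambda pf(0)=(1-\rho/2)\,Au.$$
Clipping adds at most $A\mu Z_{k+1}/n+C\rho L$ to $\Psi$. On $[r,t)$ we thus have
$$\Psi_{k+1}\le(1-c\gamma)\Psi_k+\tilde O(\mu\bar z+\rho+\mu\bar V/b^2)+\eta_k,$$
where $\eta_k$ is a martingale difference. The term in $\bar V$ is absent if $\bar V\le b^2N^{-0.01}$.

We have $|\psi'(w)|=\tilde O(1/(1+w))$, and $1+u_i=\tilde O(1+w)$ for $w\in NJ_i$. Lemma 1(iv) with $c_i=0$ and $a_i=\tilde O(N/(1+u_i))$ gives $\eta_k=\tilde O(\sigma(\Psi_k+N))$ w.o.p.

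Let $Y$ be the claimed bound on $Q_t$, with a sufficiently large power of $L$. When $\Psi_k\ge Y$,
$$\log\Psi_{k+1}-\log\Psi_k\le-c\gamma/2+\eta_k/\Psi_k.$$
The squared bound on $\eta_k/\Psi_k$ is $\gamma\cdot\tilde O(b/N+Nb/Y^2)$. By (2.2), over any $j$ consecutive such steps, $\log\Psi$ increases by at most $1-c\gamma j/4$.

Since $\Psi=\tilde O(n)$, it falls below $Y$ within $L^2/\gamma\le t-r$ steps. A step that starts below $Y$ ends below $3Y$, and the excursion that may follow stays below $3eY$. Hence $Q_t\le2\Psi_t\le6eY$. ∎
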